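# When the additional projection step can be omitted: the exact error tolerance of proximal methods for monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Methods such as those of He and Liao and of Bnouhachem compute an approximate proximal point and then correct it by further projections. We determine when the correction can be omitted for monotone variational inequalities in $\mathbb R^n$. Let the proximal parameters $\rho_k$ be nondecreasing and the relative tolerances $\delta_k<1$ nonincreasing. The uncorrected method converges on every continuous monotone problem over a compact convex set if and only if $\delta_k^2=O(\rho_k^2/\sum_{i\le k}\rho_i^2)$. Thus a constant tolerance is admissible exactly when $\rho_k$ grows at least geometrically. In infinite dimension, square summability of such tolerances is necessary. We also show that a classical self-adaptive rule for $\rho_k$, with constants matched to a fixed tolerance $\delta<1$, gives convergence with finite length on every solvable continuous monotone problem in $\mathbb R^n$, bounded or not.

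*MSC:* 47H05; 49J40; 65K15

*Keywords:* Variational inequalities; Proximal point method; Relative errors; Self-adaptive rules; Finite length

## 1. Introduction

Many projection methods for a variational inequality with operator $T$ and feasible set $K$ begin each iteration with an approximate proximal step

$$\tilde u^k=P_K[u^k-\rho_kT(\tilde u^k)+\varepsilon^k],\qquad \|\varepsilon^k\|\le\delta_k\|u^k-\tilde u^k\|.\tag{1.1}$$

There are two established ways to continue. The first accepts $\tilde u^k$ as the next iterate and forces the tolerance to zero. Rockafellar's relative criterion [14] requires $\sum\delta_k<\infty$, which He [7] and Han and He [6] weakened to $\sum\delta_k^2<\infty$. The second keeps the tolerance fixed and corrects $\tilde u^k$ by an extra step, as in Solodov and Svaiter [15,16] and He and Liao [8]. Bnouhachem [1] adds one more projection. Counterexamples [5,15] show that the correction cannot simply be deleted, and recent work still presents these two alternatives [9,10].

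In this paper we find the exact boundary between them in $\mathbb R^n$. For nondecreasing $\rho_k$ and nonincreasing $\delta_k<1$, it is

$$\sup_k\ \frac{\delta_k^2}{\rho_k^2}\sum_{i=0}^k\rho_i^2<\infty.\tag{1.2}$$

If (1.2) holds and $T$ is continuous and monotone, every bounded uncorrected sequence converges to a solution. If (1.2) fails, convergence fails for a monotone Lipschitz operator on a compact convex subset of $\mathbb R^3$. For solvable problems on unbounded sets, we prove that Powell's rule [13] for increasing $\rho_k$, with suitable constants, can replace the correction at any fixed tolerance below one. These results assume no potential function, cyclic monotonicity or error bound.

The iterates need not decrease an objective function or the distance to a solution. We therefore group them by the size of their residuals. Groups that mainly drift are controlled through convex hulls, following the width method for self-contracted curves [3,4,11]. A group that mainly oscillates confines the later iterates in the direction of oscillation. In finite dimension, finitely many directions suffice to compare all such groups.

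## 2. Preliminaries

Let $K\subset\mathbb R^n$ be nonempty, closed and convex, with projection $P_K$. Let $T:K\to\mathbb R^n$ be continuous and monotone. We seek $u^*\in K$ with

$$\langle T(u^*),v-u^*\rangle\ge0\qquad\forall v\in K.\tag{2.1}$$

The solution set $S^*$ is assumed nonempty, which is automatic for compact $K$. It is the zero set of the maximal monotone operator $T+N_K$, where $N_K$ is the normal cone. We use one known convergence result.

**Lemma 2.1** (Rockafellar [14, Theorem 1]). *If $u^{k+1}=P_K[u^k-\rho_kT(u^{k+1})+\varepsilon^k]$, $\inf\rho_k>0$ and $\sum\|\varepsilon^k\|<\infty$, then $\{u^k\}$ converges to a point of $S^*$.*

Write $\beta_k=(\sum_{i\le k}\rho_i^2)^{1/2}$. Condition (1.2) says that, for some $\kappa\ge1$,

$$\delta_k\beta_k\le\kappa\rho_k\qquad\forall k.\tag{2.2}$$

Since $\rho_k^2/\beta_k\le2(\beta_k-\beta_{k-1})$, with $\beta_{-1}=0$, it implies

$$\sum_{k\le m}\delta_k\rho_k\le2\kappa\beta_m.\tag{2.3}$$

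The letters $c,C$ denote positive constants that may change from line to line.

## 3. Basic results

**Algorithm 3.1.** Let $u^0\in K$, $\rho_k>0$ and $0\le\delta_k\le\delta<1$. Given $u^k$, find $u^{k+1}$ and $\varepsilon^k$ such that

$$u^{k+1}=P_K[u^k-\rho_kT(u^{k+1})+\varepsilon^k],\qquad\|\varepsilon^k\|\le\delta_k\|u^k-u^{k+1}\|.\tag{3.1}$$

Put

$$s_k=\|u^k-u^{k+1}\|,\qquad w^k=\frac{u^k-u^{k+1}+\varepsilon^k}{\rho_k},\qquad\theta_k=\sqrt{1-\delta_k^2}.$$

The residual $w^k$ belongs to $(T+N_K)(u^{k+1})$. Hence, for all $k,l$ and $u^*\in S^*$,

$$\langle w^k-w^l,u^{k+1}-u^{l+1}\rangle\ge0,\qquad\langle w^k,u^{k+1}-u^*\rangle\ge0.\tag{3.2}$$

**Lemma 3.1.** *The iterates satisfy*

$$(1-\delta_k)s_k\le\rho_k\|w^k\|\le2s_k,\qquad\langle w^k,u^k-u^{k+1}\rangle\ge\theta_k\|w^k\|s_k,\tag{3.3}$$

$$\theta_k\|w^k\|\le\|w^{k-1}\|\quad(k\ge1),\qquad\theta_k\max\{s_k,\|u^{k+1}-u^*\|\}\le\|u^k-u^*\|.\tag{3.4}$$

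*If $k\ge1$ and $\delta_k\le1/2$, then*

$$\|w^{k-1}-w^k\|^2\le2(\|w^{k-1}\|^2-\|w^k\|^2)+16\delta_k^2\|w^k\|^2.\tag{3.5}$$

**Proof.** The first part of (3.3) is the triangle inequality. Expanding $\|\varepsilon^k\|^2\le\delta_k^2s_k^2$ gives

$$2\rho_k\langle w^k,u^k-u^{k+1}\rangle\ge\rho_k^2\|w^k\|^2+\theta_k^2s_k^2,$$

which implies the second part. Let $d=w^{k-1}-w^k$. By (3.2), $\langle d,u^k-u^{k+1}\rangle\ge0$. Together with (3.3), this gives the first part of (3.4).

With $r=\|u^{k+1}-u^*\|$, (3.2) also gives

$$\|u^k-u^*\|^2\ge r^2+s_k^2-2\delta_krs_k\ge\theta_k^2\max\{r,s_k\}^2.$$

Finally, if $\delta_k\le1/2$, then $\langle d,w^k\rangle\ge\langle d,\varepsilon^k\rangle/\rho_k\ge-2\delta_k\|d\|\|w^k\|$. Therefore

$$\|w^{k-1}\|^2-\|w^k\|^2=\|d\|^2+2\langle d,w^k\rangle\ge\tfrac12\|d\|^2-8\delta_k^2\|w^k\|^2.\qquad\square$$

If some $w^k$ vanishes, (3.3) and (3.4) show that the sequence stays at a solution from then on. We may thus assume $w^k\ne0$ in the convergence proofs.

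The next two lemmas are geometric tools. The first builds on the idea of Manselli and Pucci [11] of bounding length by the decrease of an averaged support function. We prove it here to keep the paper self-contained.

**Lemma 3.2.** *Let $x^0,\dots,x^p\in\mathbb R^n$ have diameter at most $R$, and let $L=\sum_{k<p}\|x^k-x^{k+1}\|$. With $\alpha=2^{1-n}$ and $c_n=16n^{5/2}$,*

$$\sum_{k<p}\operatorname{dist}\big(x^k,\operatorname{conv}\{x^{k+1},\dots,x^p\}\big)\le c_nL^{1-\alpha}R^\alpha.\tag{3.6}$$

**Proof.** Assume $L>0$, and let $L_1\le\sqrt nL$ be the length in the norm $\|\cdot\|_1$. Define

$$h_k(v)=\max_{i\ge k}\langle v,x^i\rangle,\quad f_k=h_k-\langle\cdot,x^k\rangle,\quad g_k=h_k-h_{k+1},\quad\psi_k=f_{k+1}+\langle\cdot,x^{k+1}-x^k\rangle.$$

Then $f_p=0$, $f_k=\psi_k^+$ and $g_k=\psi_k^-$, where $t^\pm=\max\{\pm t,0\}$. On the cube $[-1,1]^n$ we have $g_k\le\|x^k-x^{k+1}\|_1$.

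Let $Q$ be a compact convex set whose $\|\cdot\|_\infty$-diameter is at least $\eta>0$. For a finite convex function $\psi$ on $\mathbb R^n$, put

$$\mu(\psi)=\min_Q\psi,\qquad\nu(\psi)=\min_{v,v'\in Q,\ \|v-v'\|_\infty\ge\eta}\max\{\psi(v),\psi(v')\},\qquad\omega=\nu-\mu\ge0.$$

We claim that

$$\omega(\psi+\langle\cdot,a\rangle)\le\omega(\psi)+\eta\|a\|_1.\tag{3.7}$$

Let $z$ minimize $\psi+\langle\cdot,a\rangle$ on $Q$, and let $v,v'$ attain $\nu(\psi)$. Shrink the triangle $z,v,v'$ towards $z$ until its $\|\cdot\|_\infty$-diameter is $\eta$. At its three vertices, convexity gives $\psi\le\psi(z)+\omega(\psi)$, and the linear term is at most $\langle z,a\rangle+\eta\|a\|_1$. Two vertices are at distance $\eta$, which proves (3.7).

Since $\mu(\psi^+)=\mu(\psi)^+$ and $\nu(\psi^+)=\nu(\psi)^+$, we have

$$\omega(f_k)=\omega(\psi_k)+\nu(\psi_k)^--\max_Qg_k.$$

Applying (3.7) to $\psi_k$ and summing gives

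$$\sum_k\max_Qg_k\le\eta L_1+\sum_k\nu(\psi_k)^-.\tag{3.8}$$

Moreover, $g_k\ge\nu(\psi_k)^-$ on a segment of $Q$ whose projection on some coordinate axis has length at least $\eta$.

Fix a facet of the cube. For a subset $S$ of its $n-1$ free coordinates, let $Q_t$ be the slice of the facet on which these coordinates equal $t\in[-1,1]^S$. Let $G_S$ be the mean over $t$ of $\sum_k\max_{Q_t}g_k$. For $|S|<n-1$ and $0<\eta\le2$, (3.8) and the observation following it give

$$G_S\le\eta L_1+\frac2\eta\sum_{l\notin S}G_{S\cup\{l\}},$$

where $l$ runs over free coordinates. Let $\Gamma_i=\max_{|S|=i}G_S\le L_1$. Taking $\eta=\Gamma_i/(2L_1)$ when $\Gamma_i>0$, we obtain $\Gamma_i^2\le8nL_1\Gamma_{i+1}$. Also, $\Gamma_{n-1}$ is the mean of $h_0-h_p$ over the facet, so it is at most $\sqrt nR$. Thus

$$\Gamma_0\le(8nL_1)^{1-\alpha}(\sqrt nR)^\alpha\le8n^{3/2}L^{1-\alpha}R^\alpha.$$

The $k$th distance in (3.6) equals $\max_{\|v\|\le1}g_k(v)$. By homogeneity it is at most the maximum of $g_k$ on the boundary of the cube. Adding the bounds for the $2n$ facets proves (3.6). $\square$

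For numbers $\ell_j\ge0$, write $\ell_{jm}=\ell_j+\dots+\ell_m$.

**Lemma 3.3.** *Let $y^1,\dots,y^p\in\mathbb R^n$ have diameter at most $R$. Let $\|v^j\|\le1$, $0\le\pi_j\le R$, $H\ge2$ and $A\ge0$. Suppose that*

$$\|y^j-y^m\|\le\ell_{jm},\qquad\langle v^j,y^j-y^m\rangle\ge\pi_j-H2^{j-m}\ell_{jm}\qquad(j<m),\tag{3.9}$$

*and that $L:=\sum_j\ell_j\le C_0(A+\sum_j\pi_j)$. Then*

$$L\le C\big(A+(\log_2H)^{2^{n-1}}R\big),$$

*where $C$ depends only on $n$ and $C_0$.*

**Proof.** Choose a positive integer $J\le C\log_2H$ with $C_0H(J+2)2^{-J}\le1/4$. Put $\xi_j=\sum_{i\ge j}2^{-\max\{J,i-j\}}\ell_i$. Then $\sum_j\xi_j\le(J+2)2^{-J}L$, and $2^{j-m}\ell_{jm}\le\xi_j$ whenever $m\ge j+J$. For $j\le p-J$, (3.9) therefore gives

$$\pi_j\le\operatorname{dist}\big(y^j,\operatorname{conv}\{y^{j+J},y^{j+2J},\dots\}\big)+H\xi_j.$$

Each residue class modulo $J$ forms a polygon of length at most $2L$. Apply Lemma 3.2 to each class and bound the last $J$ values of $\pi_j$ by $R$. This gives

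$$L\le C_0A+C_0JR+2C_0c_nJL^{1-\alpha}R^\alpha+L/4.$$

Either the third term is at most $L/4$, or $L\le(8C_0c_nJ)^{1/\alpha}R$. Both cases give the assertion. $\square$

We now group the iterations into *levels*. Consider either a finite interval of indices, or all indices when $w^k\to0$. To each $k$ assign the smallest integer power of two that bounds $\|w^i\|$ for all $i\ge k$ under consideration. Indices with the same value form consecutive finite intervals $I_j=\{a_j,\dots,b_j\}$, $j=1,2,\dots$. Their values $W_j$ satisfy

$$\|w^k\|\le W_j\ \ (k\in I_j),\qquad\|w^{b_j}\|>W_j/2,\qquad W_{j+1}\le W_j/2.\tag{3.10}$$

Let $U_j=\{u^k:a_j\le k\le b_j+1\}$. Consecutive sets $U_j$ share a point. For $m\ge2$, each $z\in U_m$ is some $u^{l+1}$ with $\|w^l\|\le W_{m-1}$. Hence (3.2) gives

$$\langle w^k,u^{k+1}-z\rangle\ge-2^{j-m+1}W_j\|u^{k+1}-z\|\qquad(k\in I_j,\ z\in U_m,\ j<m).\tag{3.11}$$

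**Lemma 3.4.** *Suppose that $w^k\to0$ and that, for some $C_1$,*

$$\sum_{k=a}^b\rho_k\|w^k\|\le C_1\rho_b\max_{a\le k\le b}\|w^k\|\qquad\text{for all }a\le b.\tag{3.12}$$

*Then $\sum s_k<\infty$ and $\{u^k\}$ converges to a point of $S^*$.*

**Proof.** Translate so that $0\in S^*$, and let $\theta=\sqrt{1-\delta^2}$. Put $\lambda_j=\sum_{k\in I_j}s_k$. By (3.3), (3.10) and (3.12),

$$\lambda_j\le C\rho_{b_j}W_j\le Cs_{b_j}.$$

Set $M_j=1+\|u^0\|+\lambda_1+\dots+\lambda_j$ and

$$y^j=\frac{u^{b_j}}{M_j},\qquad v^j=\frac{w^{b_j}}{\|w^{b_j}\|},\qquad\ell_j=\frac{2\lambda_j}{M_j},\qquad\pi_j=\frac{\theta s_{b_j}}{M_j}.$$

Then $\|y^j\|\le1$, $\pi_j\le1$ and $\ell_j\le C\pi_j$. For $j<m$,

$$\|y^j-y^m\|\le\frac{\|u^{b_j}-u^{b_m}\|+M_m-M_j}{M_m}\le\ell_{jm}.$$

By (3.2), $\langle v^j,u^{b_j+1}\rangle\ge0$. Hence (3.11) and $M_m\ge M_j$ give

$$\langle v^j,y^m\rangle\le\langle v^j,u^{b_j+1}\rangle/M_j+2^{j-m+1}\ell_{jm}.$$

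Together with (3.3), this proves (3.9) with $H=2$.

Apply Lemma 3.3, with $A=0$ and $R=2$, to the first $p$ levels and let $p\to\infty$. We get $\sum\lambda_j/M_j<\infty$. Since $M_{j-1}/M_j=1-\lambda_j/M_j$, the sequence $M_j$ is bounded, so $\sum s_k<\infty$. The limit of $u^k$ solves (2.1), because $w^k\to0$ and $T+N_K$ has a closed graph. $\square$

## 4. Convergence without correction

**Theorem 4.1.** *Let $0<\rho_0\le\rho_1\le\cdots$ and $1>\delta_0\ge\delta_1\ge\cdots\ge0$.*

*(a) If (1.2) holds, then every bounded sequence generated by Algorithm 3.1 satisfies $\sum\delta_ks_k<\infty$ and converges to a solution of (2.1).*

*(b) If (1.2) fails, there are a compact convex $K\subset\mathbb R^3$ and a monotone Lipschitz $T$ for which Algorithm 3.1 admits a nonconvergent sequence.*

**Proof.** Part (b) is proved in Section 6.1. For (a), it suffices by Lemma 2.1 to show $\sum\delta_ks_k<\infty$. We may assume $\delta_0>0$. Let $R$ be the diameter of the sequence.

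We first regularize the tolerances. Define $\hat\delta_0=\delta_0$ and $\hat\delta_k^{-2}=\min\{\delta_k^{-2},\hat\delta_{k-1}^{-2}+1\}$. This sequence is positive, nonincreasing and at least $\delta_k$. It still satisfies (2.2), by induction from $\beta_k^2/\rho_k^2\le\beta_{k-1}^2/\rho_{k-1}^2+1$. Replacing $\delta_k$ by $\hat\delta_k$, we may assume

$$0<\delta_{k-1}^2\le(1+\delta_{k-1}^2)\delta_k^2.\tag{4.1}$$

If $\inf\delta_k>0$, then (2.2) and (2.3) give $\sum_{k\le b}\rho_k\le C\rho_b$. Thus (3.12) holds and $\rho_k\to\infty$. Boundedness gives $w^k\to0$, and Lemma 3.4 applies.

Suppose now that $\delta_k\to0$. In the rest of the proof, constants depend only on $n$ and $\kappa$. Choose $k_0$ with $\delta_{k_0}\le2^{-q_0}$, where the integer $q_0\ge3$ is fixed at the end. Divide an arbitrary finite interval $\{k_0,\dots,k_1\}$ into levels, and put

$$\eta_j=\delta_{b_j},\qquad A_j=W_j\sum_{k\in I_j}\delta_k\rho_k,\qquad\ell_j=\operatorname{diam}U_j.$$

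By (3.3),

$$\sum_{k\in I_j}\|\varepsilon^k\|\le\sum_{k\in I_j}\delta_ks_k\le2A_j,\qquad W_j\sum_{k\in I_j}\rho_k\le A_j/\eta_j.\tag{4.2}$$

It is enough to prove $\sum_jA_j\le CR$, independently of $k_1$.

*Step 1. A direction for each level.* Fix a finite $1/8$-net $\mathcal N$ of the unit sphere and write $\hat w^k=w^k/\|w^k\|$. We claim that each level has a direction $e_j\in\mathcal N$ with

$$\sum_{k\in I_j,\ \|\hat w^k-e_j\|\le1/4}\rho_k\|w^k\|\ge cA_j/\eta_j,\tag{4.3}$$

and points $z,z'\in U_j$ with

$$\|z-z'-\sigma e_j\|\le\sigma/2\quad\text{for some }\sigma\ge cA_j.\tag{4.4}$$

In particular, $A_j\le C\ell_j$.

Let $I'$ be the shortest final segment of $I_j$ with $\sum_{I'}\delta_k^2\ge1$. If there is none, let $I'=I_j$. In both cases $\sum_{I'}\delta_k^2\le2$. By (3.4), (3.10) and (4.1),

$$cW_j\le\|w^k\|\le W_j,\qquad\eta_j\le\delta_k\le C\eta_j\qquad(k\in I'),$$

and $|I'|\le2\eta_j^{-2}$. If $I'\ne I_j$ and $a'$ is its first index, then (2.3) and (2.2) give

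$$\sum_{k<a'}\delta_k\rho_k\le2\kappa\beta_{a'}\le2\kappa\sum_{I'}\delta_k^2\beta_k\le2\kappa^2\sum_{I'}\delta_k\rho_k.$$

Give index $k$ the weight $\rho_k\|w^k\|$. In either case, these estimates show that $I'$ has total weight at least $cA_j/\eta_j$.

Summing (3.5) over consecutive indices in $I'$ gives $\sum\|w^{k-1}-w^k\|^2\le CW_j^2$. By the Cauchy–Schwarz inequality, the total variation of $\hat w^k$ on $I'$ is at most $C/\eta_j$. We can therefore split $I'$ into at most $C/\eta_j$ intervals, on each of which $\hat w^k$ stays within $1/8$ of its first value. Label each interval by a point of $\mathcal N$ within $1/4$ of all its vectors $\hat w^k$.

Call an interval heavy if it has at least half the average weight. Heavy intervals carry at least half the total weight, and each has weight at least $cA_j$. Let $e_j$ be the label whose heavy intervals have the largest total weight. This gives (4.3).

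Take one heavy interval with this label. Let $\sigma$ be its weight and $z,z'$ its first and last iterates. Then $z-z'=\sum(\rho_kw^k-\varepsilon^k)$ over the interval. Since $\delta_k\le1/8$, we have $\|\varepsilon^k\|\le\rho_k\|w^k\|/4$, and (4.4) follows.

*Step 2. Two levels with the same direction.* Let $j<m$ and $d=\min\{R,\ell_{jm}\}$, which bounds the diameter of $U_j\cup U_m$. For $z\in U_m$, the definition of $w^k$ and (4.2) give

$$\sum_{k\in I_j}\rho_k\langle w^k,u^{k+1}-z\rangle\le\tfrac12\|u^{a_j}-z\|^2-\tfrac12\|u^{b_j+1}-z\|^2+2A_jd\le C\ell_jd.$$

By (3.11) and (4.2), the negative parts of the summands total at most $2^{j-m+1}A_jd/\eta_j$. Consequently,

$$\sum_{k\in I_j}\rho_k|\langle w^k,u^{k+1}-z\rangle|\le C\big(\ell_j+2^{j-m}A_j/\eta_j\big)d.\tag{4.5}$$

Suppose $e_j=e_m$, and take $z,z',\sigma$ from (4.4) for level $m$. Every index in (4.3) satisfies $\langle\hat w^k,z-z'\rangle\ge\sigma/4$. Thus

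$$\sum_{k\in I_j}\rho_k|\langle w^k,z-z'\rangle|\ge cA_mA_j/\eta_j.$$

Applying (4.5) to both $z$ and $z'$, we obtain

$$A_m\le C\Big(\frac{\eta_j\ell_j}{A_j}+2^{j-m}\Big)\min\{R,\ell_{jm}\}\qquad(j<m,\ e_j=e_m).\tag{4.6}$$

*Step 3. Levels with comparable tolerances.* For $q\ge q_0$, let

$$\mathcal P_q=\{j:2^{-q-1}<\eta_j\le2^{-q}\},\qquad\mathcal L_q=\sum_{j\in\mathcal P_q}\ell_j,\qquad\mathcal A_q=\sum_{j\in\mathcal P_q}A_j.$$

Each $\mathcal P_q$ consists of consecutive levels, because $\delta_k$ is nonincreasing. We claim that

$$\mathcal L_q\le C\big(\mathcal A_q+q^{2^{n-1}}R\big).\tag{4.7}$$

Let $j\in\mathcal P_q$. If $\ell_j<8A_j$, choose any $y^j\in U_j$ and put $v^j=0$, $\pi_j=0$. Otherwise choose $a_j\le a<b\le b_j+1$ with $\|u^a-u^b\|=\ell_j$, and put

$$y^j=u^a,\qquad v^j=\frac1{2\ell_j}\sum_{k=a}^{b-1}\rho_kw^k,\qquad\pi_j=\ell_j/8.$$

By (4.2), $\|v^j\|\le1$ and

$$\sum_{k=a}^{b-1}\rho_k\langle w^k,u^a-u^{k+1}\rangle\ge\tfrac12\ell_j^2-2A_j\ell_j\ge\tfrac14\ell_j^2.$$

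Add the inequalities (3.11) with weights $\rho_k$ and use (4.2). This gives

$$\langle v^j,y^j-z\rangle\ge\pi_j-2^q2^{j-m}\ell_{jm}\qquad(z\in U_m,\ m>j).$$

Since $\mathcal L_q\le8(\mathcal A_q+\sum_{j\in\mathcal P_q}\pi_j)$, Lemma 3.3 with $H=2^q$ proves (4.7).

*Step 4. Summation.* Call $j\in\mathcal P_q$ *oscillating* if $\ell_j\le2^{q/2}A_j$. The other levels contribute at most $2^{-q/2}\mathcal L_q$ to $\mathcal A_q$. If $j\in\mathcal P_q$ is oscillating, $m>j$ and $e_m=e_j$, then (4.6) becomes

$$A_m\le C(2^{-q/2}+2^{j-m})\min\{R,\ell_{jm}\}.\tag{4.8}$$

Fix $e\in\mathcal N$. For each $q$, list in order the oscillating levels of $\mathcal P_q$ with direction $e$. For each member $m$ after the first $q$, apply (4.8) with $j$ the member $q$ places earlier. Then $m-j\ge q$, and each $\ell_i$ occurs in at most $q+1$ of the sums $\ell_{jm}$. These members therefore contribute at most $Cq2^{-q/2}\mathcal L_q$.

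At most $q$ members remain in each list. Enumerate all of them, over all $q$, as $j_1<j_2<\cdots$. If $j_i\in\mathcal P_q$, then $i\le q^2$. We have $A_{j_1}\le CR$ by Step 1. For $i\ge2$, apply (4.8) with $m=j_i$ and $j=j_{\lfloor i/2\rfloor}$ to get

$$A_{j_i}\le CR\Big(2^{-\frac12\sqrt{\lfloor i/2\rfloor}}+2^{-i/2}\Big).$$

So the remaining members contribute at most $CR$.

Summing over $e\in\mathcal N$ and using (4.7), we find

$$\sum_q\mathcal A_q\le CR+C\sum_{q\ge q_0}q2^{-q/2}\big(\mathcal A_q+q^{2^{n-1}}R\big).$$

The constant $C$ does not depend on $q_0$. Fix $q_0$ so that $Cq2^{-q/2}\le1/2$ for all $q\ge q_0$. The left side is a finite sum, so the terms $\mathcal A_q$ on the right can be absorbed. Thus $\sum_jA_j\le CR$. $\square$

The proof also gives a new estimate for the exact method.

**Corollary 4.1.** *The exact proximal point method with a constant parameter satisfies*

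$$\sum_{k=0}^\infty\frac{\|u^{k+1}-u^k\|}{\sqrt{k+1}}\le C\operatorname{dist}(u^0,S^*),\tag{4.9}$$

*where $C$ depends only on $n$.*

**Proof.** Take $\delta_k=(k+2)^{-1/2}$ and $\kappa=1$ in the preceding proof, stopping before the first zero residual if there is one. Then $k_0$ depends only on $n$. Moreover $s_k\le R\le2\operatorname{dist}(u^0,S^*)$, since exact steps do not increase the distance to any solution. $\square$

Section 6.3 shows that boundedness cannot be deleted from Theorem 4.1(a). The following algorithm guarantees it. Its parameter rule is the one Powell [13] introduced for the method of multipliers.

**Algorithm 4.1.**

*Step 0.* Choose $\delta\in(0,1)$, $0<\gamma<\sqrt{1-\delta^2}$, $\tau>1/(1-\delta^2)$, $\rho_0>0$ and $u^0\in K$. Set $k=0$.

*Step 1.* Find $u^{k+1}$ and $\varepsilon^k$ satisfying (3.1) with $\delta_k=\delta$. If $w^k=0$, stop.

*Step 2.* If $k=0$ or $\|w^k\|\le\gamma\|w^{k-1}\|$, put $\rho_{k+1}=\rho_k$. Otherwise put $\rho_{k+1}=\tau\rho_k$.

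*Step 3.* Increase $k$ by one and return to Step 1.

**Theorem 4.2.** *Let $K\subset\mathbb R^n$ be closed and convex, $T$ continuous and monotone, and $S^*\ne\emptyset$. Then Algorithm 4.1 either stops at a solution or converges to a solution with $\sum_k\|u^{k+1}-u^k\|<\infty$.*

**Proof.** Suppose it does not stop, and let $\theta=\sqrt{1-\delta^2}$. Among the tests at iterations $1,\dots,k$, let $f$ fail and $g=k-f$ succeed. Then $\rho_k\ge\tau^{f-1}\rho_0$. By (3.3) and (3.4),

$$\|w^k\|\le\gamma^g\theta^{-f}\|w^0\|,\qquad\|w^k\|\le\frac{2\|u^k-u^*\|}{\theta\rho_k}\le C\theta^{-k}\tau^{-f}.$$

Their product gives $\|w^k\|^2\le C(\gamma/\theta)^g(\tau\theta^2)^{-f}$, which tends to zero geometrically.

Fix $a\le b$ and let $W=\max_{a\le k\le b}\|w^k\|$. On a subinterval where $\rho_k$ is constant, the residuals decrease by the factor $\gamma$, except possibly at its last index. Their norms therefore sum to at most $(1+(1-\gamma)^{-1})W$. The distinct parameter values sum to at most $\rho_b\tau/(\tau-1)$. Hence (3.12) holds, and Lemma 3.4 applies. $\square$

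**Remark 4.1.** The tolerance $\delta=0.95$ used in [1] permits $\gamma=1/4$ and $\tau=11$. If an error bound $\operatorname{dist}(u^{k+1},S^*)\le\mu\|w^k\|$ holds for large $k$, then (3.3) and (3.4) give $\|w^k\|\le2\mu\|w^{k-1}\|/(\theta\rho_k)$. In that case $\rho_k$ is eventually constant.

**Remark 4.2.** The convergence proofs use only maximal monotonicity of $T+N_K$. They apply unchanged to any maximal monotone operator on $\mathbb R^n$ with a zero. By Minty's correspondence [12], (4.9) therefore holds for the iterates of every firmly nonexpansive self-map of $\mathbb R^n$ with a fixed point.

## 5. Comparison with existing methods

- **Methods with correction [1,8,15,16].** For any $v\in K$, the pair $\tilde u=P_K[u^k-\rho_kT(v)]$, $\varepsilon=\rho_k(T(\tilde u)-T(v))$ satisfies the equation in (1.1). The choice $v=u^k$ is the predictor of [1,8]. If $\delta_k>0$ and $u^k\notin S^*$, the error test holds once $v$ is close enough to the exact proximal point. Theorem 4.2 accepts $\tilde u$ without correction. Large $\rho_k$ will generally require inner iterations, and we make no claim about their cost. Unlike [1], we require monotonicity rather than pseudomonotonicity.

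- **Constant tolerance.** For $\delta_k\equiv\delta>0$ and nondecreasing $\rho_k$, (1.2) holds exactly when $\rho_{k+N}\ge2\rho_k$ for some $N$ and all $k$. Indeed, this inequality gives $\beta_k^2\le\frac43N\rho_k^2$, whereas $\rho_{k+N}<2\rho_k$ gives $\beta_{k+N}^2\ge N\rho_{k+N}^2/4$. So polynomial growth of any degree is insufficient.

- **Square-summable tolerances [6,7].** For sequences as in Theorem 4.1, $\sum\delta_k^2<\infty$ implies (1.2), since $\beta_k^2\le(k+1)\rho_k^2$. For constant $\rho_k$, the exact condition on compact sets is $\delta_k=O(k^{-1/2})$, with no restriction on the implied constant.

- **The exact method.** The classical Hilbert space estimate is $\sum s_k^2\le\operatorname{dist}(u^0,S^*)^2$ [2,14]. It is compatible with steps of order $1/(\sqrt k\log k)$, which (4.9) excludes in finite dimension. By Section 6.1, the weights in (4.9) cannot be replaced by nonincreasing weights $\delta_k$ with $\sqrt k\,\delta_k$ unbounded, even in the plane.

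## 6. Examples

### 6.1. Proof of Theorem 4.1(b)

Identify $\mathbb R^2$ with $\mathbb C$. In the polar frame, the map $z\mapsto(p(t)+iq(t))z/t$, where $t=|z|$, has Jacobian

$$\begin{pmatrix}p'&-q/t\\q'&p/t\end{pmatrix}.$$

Its symmetric part is positive semidefinite if

$$p\ge0,\qquad p'\ge0,\qquad4pp'/t\ge(q'-q/t)^2.\tag{6.1}$$

Put $\phi(t)=0$ for $t\le1$, and $\phi(t)=t^{-1}\log t+i(1-1/t)^2$ for $t>1$. For the map $z\mapsto\phi(|z|)z$, condition (6.1) reduces to $\log t\ge(1-1/t)^2$ for $t>1$, which is true. All Jacobian entries are bounded by one in absolute value. Hence $z\mapsto\phi(|z|/r)z$ is monotone and 2-Lipschitz for every $r>0$. The real and imaginary parts of $\phi$ lie in $[0,1]$, and $\phi(t)\to i$ as $t\to\infty$.

Let $t_m=\sum_{k\le m}\rho_k\ge\beta_m$. Monotonicity of the two sequences gives

$$\beta_m^{-1}\sum_{k\le m}\delta_k\rho_k\ge\delta_m\beta_m/\rho_m,$$

and the right side is unbounded because (1.2) fails.

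Start with $r_1=1$. Given $r_j$, choose $m_j$ so that $\omega_j=1/\beta_{m_j}$ satisfies

$$\omega_jr_j\sum_{k\le m_j}\delta_k\rho_k\ge j,\qquad\text{and}\qquad\omega_j\le\frac1{2t_{m_{j-1}}}\ \text{ if }j\ge2.\tag{6.2}$$

Then choose $0<r_{j+1}<r_j$ so small that

$$\operatorname{Re}\phi(t/r_{j+1})\le\beta_{m_j}/t_{m_j},\qquad\operatorname{Im}\phi(t/r_{j+1})\ge1/2\qquad(t\ge e^{-4}r_j).$$

Define

$$\Phi(t)=\sum_{j\ge1}\omega_j\phi(t/r_{j+1}),\qquad F(z)=\Phi(|z|)z.$$

Since $\omega_{j+1}\le\omega_j/2$, the map $F$ is monotone and Lipschitz. Let $z^0=1$ and define the exact proximal iterates by $z^k=z^{k+1}+\rho_kF(z^{k+1})$. They stay in the closed unit disc.

Fix $j$. For $e^{-4}r_j\le t\le r_j$, the terms of $\Phi(t)$ with index below $j$ vanish. Thus $\operatorname{Re}\Phi(t)\le2/t_{m_j}$ and $\operatorname{Im}\Phi(t)\le2\omega_j$, so

$$|1+\rho_k\Phi(t)|\le e^{\chi_k},\qquad\chi_k:=2\rho_k/t_{m_j}+2\rho_k^2\omega_j^2,\qquad\sum_{k\le m_j}\chi_k=4.$$

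The map $I+\rho_kF$ is injective and commutes with rotations. Therefore $t\mapsto t|1+\rho_k\Phi(t)|$ is increasing. It sends $|z^{k+1}|$ to $|z^k|$, so induction gives

$$|z^{k+1}|\ge r_je^{-(\chi_0+\dots+\chi_k)}\ge e^{-4}r_j\qquad(k\le m_j).$$

For these $k$ we have $\operatorname{Im}\Phi(|z^{k+1}|)\ge\omega_j/2$, whence $|z^k-z^{k+1}|\ge\frac12e^{-4}\rho_k\omega_jr_j$. Since $j$ is arbitrary, (6.2) yields

$$\sum_k\delta_k|z^k-z^{k+1}|=\infty.\tag{6.3}$$

Let $K=\{|z|\le1\}\times[0,1]$ and $T(z,y)=(F(z),0)$. By (6.3), there is a sequence $y^k\in[0,1]$ that visits both endpoints infinitely often and satisfies $|y^{k+1}-y^k|\le\delta_k|z^k-z^{k+1}|$. Then $u^k=(z^k,y^k)$ and $\varepsilon^k=(0,y^{k+1}-y^k)$ satisfy (3.1), and $u^k$ does not converge. $\square$

### 6.2. Infinite dimension

**Proposition 6.1.** *Let $\rho_k,\delta_k$ be as in Theorem 4.1, with $\sum\delta_k^2=\infty$. There are a bounded closed convex set in a separable Hilbert space and a bounded skew linear operator for which (3.1) admits a sequence with no weak limit.*

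**Proof.** Put $m_0=0$, and let $m_{j+1}$ be the first index with $\beta_{m_{j+1}}^2\ge2\beta_{m_j}^2$. Write $\kappa_j=\delta_{m_j}\beta_{m_j}/\rho_{m_j}$. Since $m_{j+1}-m_j\le2\beta_{m_j}^2/\rho_{m_j}^2$,

$$\sum_{m_j<k\le m_{j+1}}\delta_k^2\le2\kappa_j^2.$$

Thus $\sum\kappa_j^2=\infty$. Choose a nonnegative unit vector $(\xi_j)_{j\ge1}\in\ell^2$ with $\sum\xi_j\kappa_j=\infty$.

Regard complex $\ell^2$ as a real Hilbert space, and let $F$ multiply coordinate $j$ by $i/\beta_{m_j}$. Let $z^k$ be the exact proximal iterates from $\xi$. For $k\le m_j$, coordinate $j$ of $z^{k+1}$ has modulus at least $e^{-1/2}\xi_j$. Also, $\sum_{m_{j-1}<k\le m_j}\rho_k\ge\beta_{m_j}^2/(2\rho_{m_j})$. Hence

$$\sum_{m_{j-1}<k\le m_j}\delta_k\|z^k-z^{k+1}\|\ge\tfrac12e^{-1/2}\xi_j\kappa_j.$$

So (6.3) holds, and the last paragraph of Section 6.1 applies with the unit ball in place of the disc. $\square$

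### 6.3. Unbounded feasible sets

Fix $\delta\in(0,1)$, and put $\varphi=(\pi-\delta)/2$ and $\psi=(\pi+\delta)/2$. On $K=\mathbb C$, let $T(z)=e^{i\varphi}|z|^{-a}z$ with $T(0)=0$. By (6.1) and continuity, $T$ is monotone for small $a>0$.

Choose $b>0$ so that $\zeta=1+be^{i\psi}$ satisfies $|\zeta|<1$. Put $u^k=\zeta^{-k}$ and $\rho_k=b|u^{k+1}|^a$. Then

$$u^k-u^{k+1}=be^{i\psi}u^{k+1},\qquad\rho_kT(u^{k+1})=be^{i\varphi}u^{k+1}.$$

So (3.1) holds with tolerance $\delta$. The parameters grow geometrically and satisfy (1.2), yet $|u^k|\to\infty$. On unbounded sets, therefore, (1.2) alone is not sufficient. We do not claim that the constants in Algorithm 4.1 are the best possible.
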